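# The Spurious Spectrum of Online Conditional Mean Embedding Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional mean embedding (CME) of a Markov kernel can be learned from a data stream by compressed stochastic gradient descent. The eigenvalues of the last iterate are then used as estimates of Koopman eigenvalues. We ask which of them belong to the dynamics. For a constant step-size $\eta$ and vanishing kernel bandwidth, the answer is governed by the single number $r=\sqrt{\eta/(2-\eta)}$. Outside the circle of radius $r$, the learned eigenvalues converge to the true ones. Every point of that circle attracts spurious eigenvalues, however long the stream is. Hence the $i$-th largest learned eigenvalue has limiting modulus $\max\{|\theta_i|,r\}$, where $\theta_i$ is the $i$-th true one. Under our assumptions, the radius does not depend on the kernel, the dimension, the dynamics or the Markovian sampling scheme. For $1<\eta<2$, the algorithm is stable but the model it learns is not.

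**Keywords:** Online learning, Conditional mean embedding, Koopman operator, Non-Hermitian random matrices

## 1. Introduction

The CME of Song et al. (2009) represents a transition kernel by an operator on a reproducing kernel Hilbert space (RKHS). Its adjoint plays the role of the Koopman operator. Anonymous (2024), which we call the source paper, learns the CME by operator-valued stochastic gradient descent with a compressed dictionary. It then computes eigenfunctions from the last iterate, using step-size $\eta=0.2$. Its convergence theorem bounds a norm of the error, and requires $\eta=O(\lambda)$, where $\lambda$ is the regularization parameter. The guarantees of Hou et al. (2024) are also norm bounds.

A constant-step iterate never stops fluctuating. *What do these fluctuations do to its spectrum?* One might expect every eigenvalue to move by an amount that depends on $\eta$. We show that, for narrow kernels, the leading eigenvalues are asymptotically exact. The noise creates new eigenvalues instead, and their outer edge is an explicit circle.

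Spurious Koopman eigenvalues have been studied for batch estimators through perturbation bounds (Kostic et al., 2023), residual tests (Colbrook and Townsend, 2024) and sampling pseudospectra (Wormell, 2026). We know of no result that locates them for an online learner.

In random matrix theory, outliers beyond a circular bulk appear in Tao (2013) and, for sparse matrices, in Bordenave et al. (2023). We build on the characteristic polynomial method of Bordenave et al. (2022). Coste (2021) and Hachem and Louvaris (2025) used it to bound the bulk radius from above for matrices with independent entries. Coste also suggested that it might give lower bounds. Lower bounds for sparse random digraphs were obtained recently by Coste and Zhu (2026) and Bordenave and Zhu (2026). These results do not cover our matrix, in which all entries of a row are functions of one random point, and those functions are generated by the algorithm.

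### 1.1. Our Contributions

- We determine the limiting spectrum of the compressed last iterate on and outside the circle of radius $r$, under Markovian sampling (Theorem 8). The step-size is fixed, and need not be small relative to $\lambda$.
- We bound the second moment of the characteristic polynomial of a matrix with independent rows and arbitrary dependence within rows (Lemma 4). The bound is dimension-free and yields the sharp radius.
- We approximate the Fredholm determinant of the iterate to polynomial accuracy (Lemma 6). This lets us prove that the whole circle attracts eigenvalues.

## 2. Preliminaries

Let $\mathbb X=\mathbb R^d/\mathbb Z^d$, with Lebesgue norms $\|\cdot\|_1,\|\cdot\|_2$ and inner product $\langle\cdot,\cdot\rangle_2$. The Koopman operator of a transition density $p$ is
$$\mathcal Kg(x)=\int p(x,y)g(y)\,dy,\qquad g\in L_2 .$$
Spectra refer to complexified spaces, and eigenvalues are counted with algebraic multiplicity.

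**Assumption 1** *The point $x_1$ is arbitrary. Given the past, $y_t\sim p(x_t,\cdot)$ and then $x_{t+1}\sim q(x_t,y_t,\cdot)$. The densities $p$ and $q$ are fixed, $C^\infty$ and strictly positive.*

This covers independent restarts and exploration by a separate Markov chain. With $q(x,y,\cdot)=p(y,\cdot)$, it covers a single trajectory cut into disjoint consecutive pairs.

**Assumption 2** *The kernel of bandwidth $h$ is*
$$\kappa(x,x')=Z_h^{-1}\sum_{m\in\mathbb Z^d}\kappa_1\big((x-x'+m)/h\big),$$
*where $Z_h$ makes $\kappa(x,x)=1$. The profile $\kappa_1$ is fixed, continuous and even, with $\kappa_1(0)=1$ and $|\kappa_1(u)|\le Ce^{-c|u|}$. Its Fourier transform satisfies $0<\widehat\kappa_1(\xi)\le C(1+|\xi|)^{-d/\beta}$ for some $\beta\in(0,1)$.*

Gaussian, Laplace and Matérn kernels qualify. Let $\mathcal H$ be the RKHS and $\phi(x)=\kappa(\cdot,x)$. The integral operator $L_\kappa$ has eigenvalues $\sigma_j=h^d\widehat\kappa_1(hj)/Z_h$ for $j\in\mathbb Z^d$, and $Z_h\to1$.

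All limits are as $h\to0$. Constants $C,c>0$ do not depend on $h$ and may change between lines.

## 3. The Online Koopman Iterate

### 3.1. The Compressed Recursion

Put $\alpha=1-\eta\lambda$ and $T_t=\alpha I-\eta\,\phi(x_t)\otimes\phi(x_t)$. The algorithm of the source paper is
$$U_0=0,\qquad U_t=U_{t-1}T_t+\eta\,\phi(y_t)\otimes\phi(x_t)+E_t,\qquad \widehat{\mathcal K}_t=U_t^*. \tag{1}$$
Here $E_t$ is the compression error. The gradient update is projected onto the span of the operators $\phi(y_i)\otimes\phi(x_j)$, with $i,j$ in the dictionary, if this moves it by at most $\varepsilon$ in Hilbert–Schmidt norm. Otherwise the new pair joins the dictionary and $E_t=0$.

The operator $U_{t-1}$ already lies in that span, and the projection of a rank-one operator has rank at most one. So $E_t$ has rank at most two, and its trace norm satisfies $\|E_t\|_{\rm tr}\le2\varepsilon$.

**Assumption 3** *Fix $\eta\in(0,2)\setminus\{1\}$, $\ell>d$ and $\nu>0$. Let $\lambda=h^\ell$ and $0\le\varepsilon\le\lambda^{3+\nu}$. The time $t=t(h)$ satisfies $t\ge2n$, where $n=\lceil\lambda^{-1}\log^2(1/\lambda)\rceil$.*

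The condition $\ell>d$ makes $\lambda$ small relative to $\sigma_0$. The budget condition is essentially what makes the compression term in the source paper's bound vanish, since that term has order $\varepsilon/(\eta\lambda^3)$. There is no upper bound on $t$.

For small $h$ we have $\|T_s\|\le\alpha$. Relabel the last $n$ samples as $1,\dots,n$, and define
$$\Pi_s=T_n\cdots T_{s+1},\qquad w_s=\eta\,\Pi_s\phi(x_s),\qquad \mathcal K^\circ=\sum_{s=1}^nw_s\otimes\phi(y_s),$$
with $\Pi_n=I$. Unrolling (1) gives the deterministic bound
$$\|\widehat{\mathcal K}_t-\mathcal K^\circ\|_{\rm tr}\le\frac{\eta\alpha^n+2\varepsilon}{\eta\lambda}\le n^{-2-\nu/2} \tag{2}$$
for small $h$. The input chain satisfies Doeblin's condition and $t\ge2n$. By coupling, we may therefore assume that the relabeled samples are stationary.

### 3.2. A Conservation Law

Set
$$r=\sqrt{\frac{\eta}{2-\eta}},\qquad r_\lambda=\sqrt{\frac{\eta}{2\alpha-\eta}}=r+o(1).$$
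Since $\eta(2-\eta)<1$, we have $\eta<r$.

**Lemma 1** *For every input sequence, every $v\in\mathcal H$ and every $m\le n$,*
$$r_\lambda^{-2}\sum_{s=1}^m\langle w_s,v\rangle_{\mathcal H}^2=\|\Pi_m^*v\|_{\mathcal H}^2-\|\Pi_0^*v\|_{\mathcal H}^2-(1-\alpha^2)\sum_{s=1}^m\|\Pi_s^*v\|_{\mathcal H}^2. \tag{3}$$
*In particular, $\sum_sw_s\otimes w_s\preceq r_\lambda^2I$ and $\sum_sw_s(y)^2\le r_\lambda^2$ for all $y$. Also $|w_s(y)|\le\eta$.*

**Proof** We have $I-T_s^2=(1-\alpha^2)I+\eta(2\alpha-\eta)\,\phi(x_s)\otimes\phi(x_s)$. Evaluate this quadratic form at $\Pi_s^*v$, use $T_s\Pi_s^*=\Pi_{s-1}^*$, and sum over $s$. The last claim follows from $\|\Pi_s\|\le1$. ∎

For $\eta=1$ and $\lambda=0$, this is the Parseval identity for the Kaczmarz algorithm (Kwapień and Mycielski, 2001). Jorgensen et al. (2026) study related telescoping identities. The number $r^2$ is also the classical misadjustment of the normalized LMS filter (Sayed, 2003). What is new here is its role as a spectral edge.

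## 4. Spectral Analysis of the Last Iterate

### 4.1. Conditioning on the Inputs

The bound in Lemma 1 is asymptotically attained, and the weights are localized. The proof is in Appendix A.

**Lemma 2** *We have $\sum_s\|w_s\|_2^2\to r^2$ in probability. For some $c_0>0$, we have $\sum_s\|w_s\|_1^2\le n^{-c_0}$ with probability tending to one.*

The inputs have transition density $\bar q(x,x')=\int p(x,y)q(x,y,x')\,dy$. Given $x_1,\dots,x_{n+1}$, the outputs $y_s$ are independent, with densities
$$p_s(y)=p(x_s,y)\,q(x_s,y,x_{s+1})/\bar q(x_s,x_{s+1}).$$
These lie in a fixed compact subset of $C(\mathbb X)$, and $B^{-1}\le p_s\le B$ for a constant $B$.

Define the conditional mean $\overline{\mathcal K}g=\sum_s\big(\int p_sg\big)w_s$, an operator on $L_2$. Let $D$ be the Fourier multiplier with symbol $(1+|j|)^{-d}$, which is Hilbert–Schmidt. The next lemma is proved in Appendix B.

**Lemma 3** $\ \mathbb E\|\overline{\mathcal K}D^{-1}\|_{\rm HS}^2=O(1)$ *and* $\ \mathbb E\|D(\overline{\mathcal K}-\mathcal K)D^{-1}\|_{\rm HS}^2\to0$.

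Outside an event of arbitrarily small probability, the quantities in Lemmas 2 and 3 obey deterministic bounds and rates. It therefore suffices to treat an arbitrary deterministic sequence of inputs that obeys them. *In the rest of the analysis, except in Appendices A and B, we condition on such inputs.*

The operators $\overline{\mathcal K}$ and $D\overline{\mathcal K}D^{-1}$ have the same nonzero eigenvalues. These converge to the nonzero eigenvalues of $\mathcal K$. Moreover, $\|\overline{\mathcal K}\|_{\rm HS}=O(1)$, and
$$(I-z\overline{\mathcal K})^{-1}=I+z\,\overline{\mathcal K}D^{-1}(I-zD\overline{\mathcal K}D^{-1})^{-1}D=O(1) \tag{4}$$
uniformly on compact sets where $I-z\mathcal K$ is invertible.

### 4.2. The Characteristic Polynomial of the Noise

The nonzero eigenvalues of $\mathcal K^\circ$ are those of the matrix $A=(w_a(y_s))_{s,a\le n}$, whose rows are independent. Let $\bar A=\mathbb EA$ and $N=A-\bar A$. The following general bound is proved in Appendix C.

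**Lemma 4** *Let $\Xi$ be a complex square random matrix with independent centered rows $\xi_s$, divided into $J$ classes. Suppose that $\mathbb E\,\xi_s^*\xi_s\preceq\Sigma_j$ for each row in class $j$, and that $\operatorname{Tr}\Sigma_j<1$. Then*
$$\mathbb E|\det(I-\Xi)|^2\le\prod_{j=1}^J(1-\operatorname{Tr}\Sigma_j)^{-1}.$$
*Each cofactor of $I-\Xi$ has second moment at most six times this bound.*

To identify $\det(I-zN)$, we expand it in cycles. Put
$$W_a=|w_a|+B\|w_a\|_1,\qquad \bar r^2=\sup_y\sum_aW_a(y)^2,\qquad\bar\eta=\sup_{a,y}W_a(y),\qquad k_0=\lfloor\log^2n\rfloor.$$
Then $|N_{sa}|\le W_a(y_s)$. Lemmas 1 and 2 give $\bar r\to r$ and $\bar\eta\le\eta+o(1)$.

A *partial permutation* $\pi$ is a permutation of a subset of $\{1,\dots,n\}$. Write $|\pi|$ for the size of that subset, and $\omega(\pi)=\prod_sN_{s,\pi(s)}$. The letter $\gamma$ denotes a partial permutation with exactly one cycle.

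A tuple of partial permutations is *tangled* if some index has different preimages under two of them. If $\gamma$ shares an index with $\pi$ but is not a cycle of $\pi$, then $(\gamma,\pi)$ is tangled, as one sees by following preimages around $\gamma$. Tangled tuples are negligible (Appendix D).

**Lemma 5** *Fix $M$. For all large $n$, all sizes $k_1,\dots,k_M\le k_0$ and all integers $m_1,\dots,m_M\ge1$,*
$$\sum_{\substack{(\pi_i)\ \rm tangled\\|\pi_i|=k_i}}\Big|\mathbb E\prod_{i=1}^M\omega(\pi_i)^{m_i}\Big|\le\bar r^{\,\sum_im_ik_i}\,n^{-c_0/(3M)}.$$

Define
$$H_k=\sum_{j\mid k}j\sum_{|\gamma|=j}\omega(\gamma)^{k/j},\qquad G(z)=\sum_{k=1}^{k_0}\frac{H_k}{k}z^k.$$
The next lemma shows that the noise multiplies the determinant by a factor without zeros. The one after it shows that the high-order coefficients of $G$ are not too small. They are proved in Appendices E and F.

**Lemma 6** *Let $c_1=\min\{c_0/24,\nu/2\}$. Let $\Omega\subset\{|z|<1/r\}$ be a compact set on which $I-z\mathcal K$ is invertible. Uniformly on $\Omega$,*
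$$\det(I-z\widehat{\mathcal K}_t)=\det(I-z\overline{\mathcal K})\,e^{-G(z)}\big(1+O_{\mathbb P}(n^{-c_1})\big).$$

**Lemma 7** *Fix $L,a>0$ and let $k=\lceil L\log n\rceil$. For deterministic real numbers $b_k,\dots,b_{2k}$ with $\max_j|b_j|=1$,*
$$\mathbb P\Big(\Big|\sum_{j=k}^{2k}b_jr^{-j}H_j\Big|\le n^{-a}\Big)\to0.$$

### 4.3. The Main Result

Lemmas 6 and 7 yield our theorem. Its proof is in Appendix G.

**Theorem 8** *(Spectrum of the last iterate) Let Assumptions 1–3 hold, and let $r=\sqrt{\eta/(2-\eta)}$.*

*(a) Let $r'>r$, and suppose that $\mathcal K$ has no eigenvalue of modulus $r'$. With probability tending to one, $\widehat{\mathcal K}_t$ and $\mathcal K$ have the same number of eigenvalues of modulus greater than $r'$. Suitably matched, those of $\widehat{\mathcal K}_t$ converge in probability to those of $\mathcal K$.*

*(b) Let $|\zeta|=r$ and $\delta>0$. With probability tending to one, $\widehat{\mathcal K}_t$ has an eigenvalue within distance $\delta$ of $\zeta$.*

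## 5. Application to Learning Dynamical Systems

List the eigenvalues $\theta_1=1,\theta_2,\dots$ of $\mathcal K$ and $\widehat\theta_1,\widehat\theta_2,\dots$ of $\widehat{\mathcal K}_t$ by decreasing modulus, padding with zeros.

**Corollary 9** *Under Assumptions 1–3, for every fixed $i$,*
$$|\widehat\theta_i|\longrightarrow\max\Big\{|\theta_i|,\sqrt{\frac{\eta}{2-\eta}}\Big\}\quad\text{in probability.}$$

**Proof** Part (a) gives the upper bound, and gives the lower bound when $|\theta_i|>r$. Part (b), applied at $i$ distinct points of the circle, gives $|\widehat\theta_i|\ge r-o_{\mathbb P}(1)$. ∎

*Choosing the step-size.* A true eigenvalue $\theta$ lies outside the spurious circle exactly when
$$\eta<\frac{2|\theta|^2}{1+|\theta|^2}.$$
At $\eta=0.2$, the circle has radius $1/3$. Slow modes can therefore be learned with large steps.

*False memory.* Suppose that $p(x,y)$ does not depend on $x$, so that the only nonzero true eigenvalue is $1$. For $\eta<1$, the learned model still has modes near every frequency that decay by a factor close to $r$ per step. They reappear with fresh data, a longer stream or another kernel. Agreement between such runs does not certify an eigenvalue.

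*Instability.* For $1<\eta<2$, every $T_s$ is a contraction, so the recursion is stable. Yet the learned spectral radius tends to $r>1$, so the powers of the learned operator grow exponentially.

## 6. Conclusions

For narrow kernels, the step-size alone fixes the outer edge of the spurious spectrum, and the eigenvalues beyond that edge are consistent.

The result has limits. It is asymptotic in $h$, omits $\eta=1$, and does not describe the interior of the disc. Assumption 1 excludes deterministic systems, such as the Duffing example of the source paper. It also excludes overlapping pairs with $x_{t+1}=y_t$, for which conditioning on the inputs leaves no randomness. Overlapping pairs and larger compression budgets remain open.

---

Appendices A and B treat the randomness of the inputs. Appendices C–F treat the randomness of the outputs. Appendix G proves the main theorem.

## Appendix A. Proof of Lemma 2

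For $v\in\mathcal H$ and $b\in\mathbb R$,
$$\begin{aligned}\|T_sv+\eta b\phi(x_s)\|_{\mathcal H}^2&=\alpha^2\|v\|_{\mathcal H}^2-\eta(2\alpha-\eta)v(x_s)^2+2\eta(\alpha-\eta)b\,v(x_s)+\eta^2b^2\\&\le\alpha^2\|v\|_{\mathcal H}^2-c\,v(x_s)^2+Cb^2.\end{aligned} \tag{5}$$
The input chain and its time reversal have transition densities bounded above and below. Hence $\mathbb E\,v(x_s)^2\asymp\mathbb E\|v\|_2^2$ whenever $v$ depends only on inputs before time $s$, or only on inputs after time $s$.

**(Step 1) Forgetting.** Let $a_j=\mathbb E\int\|\Pi_{n-j}^*\phi(y)\|_{\mathcal H}^2\,dy$. This is nonincreasing in $j$. Take an orthonormal basis $(e_i)$ of $\mathcal H$ with $\|e_i\|_2^2=\sigma_i$. Fix $i$ and set $v_j=T_j\cdots T_1e_i$.

Summing (5) with $b=0$ gives $\sum_{j<m}v_j(x_{j+1})^2\le C$. Next, $g_j=\alpha^je_i-v_j$ satisfies
$$g_0=0,\qquad g_{j+1}=T_{j+1}g_j+\eta\alpha^je_i(x_{j+1})\phi(x_{j+1}).$$
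Summing (5) for $g_j$ shows that also $\sum_{j<m}v_j(x_{j+1})^2\le C\sum_{j<m}e_i(x_{j+1})^2$. Therefore
$$\sum_{j<m}\mathbb E\|v_j\|_2^2\le C\min\{1,m\sigma_i\}.$$
By stationarity, the sum of $\mathbb E\|v_j\|_2^2$ over $i$ is $a_j$. For $h^{-d}\le m\le n$, Assumption 2 now gives
$$ma_m\le\sum_{j<m}a_j\le C\sum_i\min\{1,m\sigma_i\}\le Cm\,(mh^d)^{\beta-1}. \tag{6}$$

**(Step 2) The $L_2$ limit.** By (3) and (6), the nonnegative variable $r_\lambda^2-\sum_s\|w_s\|_2^2$ has expectation at most $C(1+\lambda n)(nh^d)^{\beta-1}$. This tends to zero, because $\lambda n=O(\log^2(1/h))$ and $nh^d\ge h^{d-\ell}$.

**(Step 3) Localization.** Fix $0<\vartheta<\min\{1/10,\ell-d\}$ and let $m=\lceil h^{-d-\vartheta}\rceil$. By (3) and (6),
$$\mathbb E\sum_{s\le n-m}\|w_s\|_1^2\le r_\lambda^2a_m\le Ch^{\vartheta(1-\beta)}.$$

For $s>n-m$, use the weight $\psi(x)=\exp(c\operatorname{dist}(x,x_s)/h)$. If $c$ is small enough, then $\int|\kappa(x,x')|\psi(x)\,dx\le Ch^d\psi(x')$. So each of $T_{s+1},\dots,T_n$ increases the expected $\psi$-weighted $L_1$ norm by a factor of at most $1+Ch^d$. Thus $\mathbb E\int|w_s|\psi\le\exp(Ch^{-\vartheta})$.

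Outside the ball of radius $h^{1-2\vartheta}$ about $x_s$, the mass of $|w_s|$ is at most $\eta$ and has expectation at most $\exp(Ch^{-\vartheta}-ch^{-2\vartheta})$. Inside the ball, it is at most $Ch^{d(1-2\vartheta)}$. Hence
$$\mathbb E\sum_{s>n-m}\|w_s\|_1^2\le Cm\,h^{2d(1-2\vartheta)}\le Ch^{1/2}.$$
Markov's inequality and $n\le h^{-\ell-1}$ finish the proof. ∎

## Appendix B. Proof of Lemma 3

For a bounded function $b$ on $\mathbb X^2$, let $f[b]=\sum_sb(x_s,x_{s+1})w_s$. Extend the stationary inputs to all integer times. Let $(f_s)$ be the stationary solution of
$$f_s=T_sf_{s-1}+\eta\,b(x_s,x_{s+1})\phi(x_s).$$
Then $\|f_s\|_{\mathcal H}\le\|b\|_\infty/\lambda$, and $\|f_n-f[b]\|_{\mathcal H}\le\alpha^n\|b\|_\infty/\lambda=o(1)\|b\|_\infty$.

**(Step 1) Boundedness.** Stationarity and (5) give $\mathbb E f_{s-1}(x_s)^2\le C\|b\|_\infty^2$. The function $f_{s-1}$ is uniformly within $\eta\|b\|_\infty$ of $T_{s-1}f_{s-2}$, which depends only on inputs before time $s$. Therefore
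$$\mathbb E\|f[b]\|_2^2\le C\|b\|_\infty^2. \tag{7}$$

**(Step 2) Noiseless labels.** Let $b(x,x')=g(x)$, where $g$ is a trigonometric polynomial. Then $e_s=f_s-g$ satisfies $e_s=T_se_{s-1}-\eta\lambda g$. By convexity and (5),
$$\|e_s\|_{\mathcal H}^2\le\alpha^{-1}\|T_se_{s-1}\|_{\mathcal H}^2+\eta\lambda\|g\|_{\mathcal H}^2\le\|e_{s-1}\|_{\mathcal H}^2-c\,e_{s-1}(x_s)^2+\eta\lambda\|g\|_{\mathcal H}^2.$$
Stationarity gives $\mathbb E\|e_s\|_2^2\le C\lambda\|g\|_{\mathcal H}^2=O(\lambda h^{-d})\to0$. By (7) and uniform approximation, $\mathbb E\|f[g]-g\|_2^2\to0$ for every continuous $g$.

**(Step 3) Centered labels.** Suppose that $\int b(x,x')\bar q(x,x')\,dx'=0$ for all $x$. Fix $g\in L_2$. We show that $\langle f[b],g\rangle_2\to0$ in mean square, using the Poisson equation method (Benveniste et al., 1990) in reversed time.

Let $\mathcal G_s=\sigma(x_u:u\ge s)$ and $v_s=\Pi_s^*L_\kappa g$. Then $v_s$ is $\mathcal G_{s+1}$-measurable, $v_{s-1}=T_sv_s$, and $\langle w_s,g\rangle_2=\eta v_s(x_s)$. By (5),
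$$\sum_{s=1}^n\mathbb E\|v_s\|_2^2\le C\|L_\kappa g\|_{\mathcal H}^2\le Ch^d. \tag{8}$$

Let $\rho$ be the stationary input density and $\bar q_j$ the $j$-step density. Define
$$u(x',x)=\rho(x)\Big[\frac{b(x,x')\bar q(x,x')}{\rho(x')}+\sum_{j\ge1}\int b(x,x'')\bar q(x,x'')\Big(\frac{\bar q_j(x'',x')}{\rho(x')}-1\Big)dx''\Big].$$
Doeblin's condition shows that $u$ is bounded. Write $u_s=u(x_s,\cdot)$. For fixed $v$,
$$\langle v,u_{s+1}\rangle_2=\sum_{j\ge0}\mathbb E\big[b(x_{s-j},x_{s-j+1})v(x_{s-j})\mid\mathcal G_{s+1}\big].$$
Hence the variables $b(x_s,x_{s+1})v_s(x_s)+\langle v_s,u_s-u_{s+1}\rangle_2$ are reversed martingale differences. By (8), their sum has second moment $O(h^d)$.

To bound the added terms, sum by parts and use $v_s-v_{s-1}=\eta\lambda v_s+\eta v_s(x_s)\phi(x_s)$:
$$\sum_{s=1}^n\langle v_s,u_s-u_{s+1}\rangle_2=\eta\lambda\sum_{s=1}^n\langle v_s,u_s\rangle_2+\langle f[b'],g\rangle_2+\langle v_0,u_1\rangle_2-\langle v_n,u_{n+1}\rangle_2 .$$
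Here $b'(x)=\langle\phi(x),u(x,\cdot)\rangle_2=O(h^d)$. The first term has second moment $O(\lambda^2nh^d)$ by (8). The second has second moment $O(h^{2d})$ by (7). The last two are $O(\|L_\kappa g\|_{\mathcal H})=O(h^{d/2})$. This proves the claim.

**(Step 4) Conclusion.** Let $(\chi_j)$ be the real Fourier basis of $L_2$. Then $\overline{\mathcal K}\chi_j=f[b_j]$, where $b_j(x_s,x_{s+1})=\int p_s\chi_j$. By smoothness, $\|b_j\|_\infty$ decays faster than any power of $|j|$. So (7) gives the first assertion.

The conditional mean of $b_j$ given $x_s$ is $\mathcal K\chi_j(x_s)$. Steps 2 and 3 therefore show that $\mathbb E\langle\chi_i,(\overline{\mathcal K}-\mathcal K)\chi_j\rangle_2^2\to0$. This quantity is at most $C\|b_j\|_\infty^2$, so dominated convergence gives the second assertion. ∎

## Appendix C. Proof of Lemma 4

Expand $\det(I-\Xi)=\sum_S(-1)^{|S|}\det\Xi_S$ in principal minors. Distinct minors are orthogonal, because some centered row appears in exactly one of them.

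The determinant is linear in each row. So $\mathbb E|\det\Xi_S|^2$ depends on row $s$ only through $\mathbb E\,\xi_s^*\xi_s$, and is monotone in that matrix. Write $\Sigma_j=\sum_i\tau_{ji}u_{ji}^*u_{ji}$ with unit row vectors $u_{ji}$ and $\tau_{ji}\ge0$. If $S$ contains $k_j$ rows of class $j$, then
$$\mathbb E|\det\Xi_S|^2\le\Big(\prod_jk_j!\Big)\sum_{I}\Big(\prod_j\prod_{i\in I_j}\tau_{ji}\Big)|\det u_{I,S}|^2.$$
Here $I=(I_j)$ ranges over index sets with $|I_j|=k_j$. The matrix $u_I$ has rows $u_{ji}$ for $i\in I_j$, and $u_{I,S}$ keeps its columns in $S$.

The Cauchy–Binet formula and Hadamard's inequality give
$$\sum_{|S|=\sum_jk_j}|\det u_{I,S}|^2=\det(u_Iu_I^*)\le1.$$
Also $k_j!\sum_{I_j}\prod_{i\in I_j}\tau_{ji}\le(\operatorname{Tr}\Sigma_j)^{k_j}$. So the sets $S$ with given counts $(k_j)$ contribute at most $\prod_j(\operatorname{Tr}\Sigma_j)^{k_j}$. Summing over the counts proves the first claim.

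Let $C_{sa}$ be a cofactor. Replace row $s$ of $\Xi$ by $\pm\frac12$ times the $a$-th unit vector, with an independent fair sign, and put this row in a new class of trace $1/4$. The determinant becomes $C_{ss}\mp C_{sa}/2$. Hence $\frac14\mathbb E|C_{sa}|^2\le\frac43\prod_j(1-\operatorname{Tr}\Sigma_j)^{-1}$. ∎

## Appendix D. Cycle Estimates

### D.1. Single Cycles

Let $V_{sa}=\mathbb EN_{sa}^2$, and let $\operatorname{Var}$ denote variance under Lebesgue measure. Lemmas 1 and 2 give $\sum_a\operatorname{Var}(w_a)\to r^2$ and, uniformly in $s$ and $a$,
$$B^{-1}\operatorname{Var}(w_a)\le V_{sa}\le B\|w_a\|_2^2\le Cn^{-c_0/2},\qquad r^2-o(1)\le\sum_aV_{sa}\le\bar r^2.$$
For the lower bound on row sums, note that $r_\lambda^2-\sum_aw_a^2$ is nonnegative with integral $o(1)$, and that $p_s\le B$.

Put $\Theta_k=\sum_{|\gamma|=k}\mathbb E\,\omega(\gamma)^2$. Then $k\Theta_k$ is the sum of $V_{s_1s_2}\cdots V_{s_ks_1}$ over distinct indices. Bound the closing factor $V_{s_ks_1}$ above or below by a function of $s_1$, and sum over $s_k,\dots,s_1$ in that order. Distinctness removes at most $Ck_0n^{-c_0/2}$ from each row sum. For $k\le k_0$ and each index $a$, this gives
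$$B^{-1}(r^2-o(1))^k\le k\Theta_k\le B\bar r^{2k},\qquad\sum_{|\gamma|=k,\ \gamma\ni a}\mathbb E\,\omega(\gamma)^2\le Cn^{-c_0/2}\bar r^{2k}. \tag{9}$$
Since $|N_{sa}|\le\bar\eta\le\bar r$, for $m\ge2$ we also have
$$k\sum_{|\gamma|=k}\mathbb E|\omega(\gamma)|^m\le B\bar r^{2k}\bar\eta^{(m-2)k}. \tag{10}$$

### D.2. Proof of Lemma 5

Rescale so that $\bar r=1$. Superpose the $\pi_i$ as a directed graph, giving the edges of $\pi_i$ color $i$ and multiplicity $m_i$. In-degree equals out-degree at each vertex, so every connected component is strongly connected.

If some vertex has out-degree one, the expectation vanishes. We may therefore assume that all degrees are at least two. We bound each term by the expected absolute product, which factorizes over components.

Call a vertex a *junction* if it has two distinct in-neighbors. Call the union of the components that contain junctions the *core*. A tangled tuple has $J\ge1$ junctions, and $J\le Mk_0$.

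**(Step 1) Outside the core.** Each remaining component is a cycle $\gamma$ carrying a set of colors. It contributes at most $\mathbb E\,\omega(\gamma)^2$. By (9), the sum over all collections of such components is at most
$$\exp\Big(2^M\sum_{k\le k_0}\Theta_k\Big)=n^{o(1)}.$$

**(Step 2) Counting cores.** Ignore multiplicities in this step. The sum of (out-degree $-1$) equals the sum of (in-degree $-1$), which is at most $(M-1)J$. So at most $MJ$ vertices branch in either direction.

The core consists of at most $M^2J$ unbranched paths between these vertices. Each path is specified by its endpoints, its length and its set of colors. Up to relabeling, there are therefore at most $(Ck_0^3)^{M^2J}=n^{o(1)J}$ cores.

**(Step 3) One core.** Write the expectation as an integral with one variable $y_j$ for each vertex $j$. Sum over labelings, and drop the requirement that labels be distinct. The result is at most $\int\prod_jF_j\prod_jdy_j$, where
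$$F_j=\sum_ap_a(y_j)\prod_{i\to j}W_a(y_i)$$
and edges are counted with multiplicity. Note that $W_a\le1$. There are two cases.

- If $j$ has a single in-neighbor $i$, then $i\ne j$ and $F_j\le\sum_ap_a(y_j)W_a(y_i)^2$. This is at most $B$, and its integral in $y_j$ is at most one.
- If $j$ is a junction, choose two distinct in-neighbors $i,i'$. Then $F_j\le B\,\Gamma(y_i,y_{i'})$, where $\Gamma(y,y')=\sum_aW_a(y)W_a(y')\le1$. Lemma 2 gives $\iint\Gamma\le Cn^{-c_0}$.

Each vertex has at most $M$ out-neighbors. So we can select at least $J/(2M)$ junctions whose chosen pairs are disjoint. Mark the vertices in those pairs. Bound $F_j$ by $B\Gamma$ at the selected junctions. Bound it by $B$ at all other junctions and at marked non-junctions.

The unmarked non-junctions contain no directed cycle, since such a cycle would be a whole component without a junction. Integrate them out from the leaves, each at a cost of at most one. What remains is at most $B^{3J}(Cn^{-c_0})^{J/(2M)}$.

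Multiply the three bounds and sum over $J\ge1$. The total is at most $n^{-c_0/(2M)+o(1)}$. ∎

## Appendix E. Proof of Lemma 6

We use the following fact repeatedly. For a random analytic function, a uniform second-moment bound on an open set bounds the second moment of its supremum on each compact subset. This follows from the mean value inequality.

**(Step 1) A stable moment bound.** For a family $w'=(w'_a)$ of functions, put $N[w']_{sa}=w_a'(y_s)-\int p_sw'_a$ and $\|w'\|_{\rm HS}^2=\sum_a\|w'_a\|_2^2$. Fix $R<1/r$, and choose $\delta>0$ with $(1+\delta)R^2(r+2\delta)^2<1$.

By compactness and positivity, there is a fixed finite set of densities such that each $p_s$ is at most $1+\delta$ times one of them. Group the rows accordingly. For each class, take $\Sigma_j$ to be $(1+\delta)|z|^2$ times the Gram matrix of $w'$ under its density. Lemmas 1 and 4 give
$$\mathbb E|\det(I-zN[w'])|^2\le C\qquad\text{if }|z|\le R\text{ and }\|w'-w\|_{\rm HS}\le\delta/\sqrt B. \tag{11}$$
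The same bound holds for each cofactor.

**(Step 2) The centered determinant.** Let $f(z)=\det(I-zN)$ and $u_\gamma=\omega(\gamma)z^{|\gamma|}$. Then $f=\sum_\pi\prod_{\gamma\in\pi}(-u_\gamma)$, where the product runs over the cycles of $\pi$. For each $\gamma$, write
$$f=(1-u_\gamma)f_\gamma+g_\gamma .$$
Here $f_\gamma$ collects the $\pi$ disjoint from $\gamma$. The term $g_\gamma$ collects those that meet $\gamma$ without having it as a cycle.

Differentiation gives $zf'=-\sum_\gamma|\gamma|u_\gamma f_\gamma$. Also $\sum_kH_kz^k=\sum_\gamma|\gamma|u_\gamma/(1-u_\gamma)$. Therefore, as formal power series,
$$zf'+f\sum_{k\ge1}H_kz^k=\sum_\gamma\sum_{m\ge1}|\gamma|\,u_\gamma^m\,g_\gamma. \tag{12}$$
Every term on the right comes from a tangled pair. By Lemma 5 with $M=4$, the coefficient of $z^k$ has root mean square at most $k^3\bar r^kn^{-c_0/24}$ for $k\le k_0$.

Let $S_k=\sum_{|\gamma|=k}\omega(\gamma)$. Disjoint cycles have independent centered weights, so (9) and Lemma 5 give $\mathbb ES_k^2\le C\bar r^{2k}$. With (10), this yields $\mathbb E|H_k|\le Ck\bar r^k$. Together with (11), it follows that $f$, $G$ and their derivatives are $O_{\mathbb P}(1)$ on compact subsets of $\{|z|<1/r\}$.

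The polynomial $z(f'+fG')$ agrees with (12) through degree $k_0$. Choose $R<R'<1/r$. By Cauchy's estimate, its higher-order terms sum to $O_{\mathbb P}((R/R')^{k_0})$ on $|z|\le R$. Hence $(fe^G)'=O_{\mathbb P}(n^{-c_0/24})$ there. Since $f(0)e^{G(0)}=1$,
$$f=e^{-G}\big(1+O_{\mathbb P}(n^{-c_0/24})\big)\quad\text{on }|z|\le R. \tag{13}$$

**(Step 3) Restoring the mean.** Work on a compact neighborhood of $\Omega$ with the same properties as $\Omega$. Define $\mathsf Wc=\sum_ac_aw_a$ and $\mathsf Pg=(\int p_sg)_s$. Then $\bar A=\mathsf P\mathsf W$ and $\overline{\mathcal K}=\mathsf W\mathsf P$.

Put $w^z_a=(I-z\overline{\mathcal K})^{-1}w_a$. Since $\mathsf W(I-z\bar A)^{-1}=(I-z\overline{\mathcal K})^{-1}\mathsf W$,
$$I-zA=(I-zN[w^z])(I-z\bar A). \tag{14}$$
By Lemmas 1 and 2,
$$\|\mathsf W\|_{\mathbb C^n\to L_2}^4\le\iint\Big(\sum_aw_a(y)w_a(y')\Big)^2dy\,dy'\le r_\lambda^2n^{-c_0}.$$
So (4) gives $\|w^z-w\|_{\rm HS}\le C\|\overline{\mathcal K}\|_{\rm HS}\|\mathsf W\|_{\mathbb C^n\to L_2}\le Cn^{-c_0/4}$.

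By (11), the polynomial $\xi\mapsto\det(I-zN[w+\xi(w^z-w)])$ is bounded in mean square on $|\xi|\le cn^{c_0/4}$. By Cauchy's estimate, its values at $0$ and $1$ differ by $O(n^{-c_0/4})$ in root mean square. This difference is analytic in $z$. So (13) also holds for $\det(I-zN[w^z])$, uniformly on $\Omega$. By (14), the lemma holds with $\mathcal K^\circ$ in place of $\widehat{\mathcal K}_t$.

**(Step 4) Compression and old samples.** Step 3 and the cofactor bound give $\sup_\Omega\|(I-zN[w^z])^{-1}\|=O_{\mathbb P}(n)$. Also,
$$(I-z\bar A)^{-1}=I+z\mathsf P(I-z\overline{\mathcal K})^{-1}\mathsf W=O(\sqrt n).$$
Let $\mathsf Yg=(g(y_s))_s$ for $g\in\mathcal H$. Then $\|\mathsf Y\|\le\sqrt n$, and $\|\mathsf W\|_{\mathbb C^n\to\mathcal H}\le r_\lambda$ by Lemma 1. Hence, uniformly on $\Omega$,
$$(I-z\mathcal K^\circ)^{-1}=I+z\mathsf W(I-zA)^{-1}\mathsf Y=O_{\mathbb P}(n^2).$$
Now use (2) and the inequality $|\det(I+X)-1|\le e^{\|X\|_{\rm tr}}-1$. They give
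$$\frac{\det(I-z\widehat{\mathcal K}_t)}{\det(I-z\mathcal K^\circ)}=1+O_{\mathbb P}(n^{-\nu/2}).\qquad∎$$

## Appendix F. Proof of Lemma 7

Since $k=O(\log n)$, we have $(\bar r/r)^k=n^{o(1)}$. Since $\eta<r$, we have $(\bar\eta/\bar r)^k\le n^{-c}$.

**(Step 1) Cycles traversed once.** These contribute $X=\sum_{k\le|\gamma|\le2k}X_\gamma$, where
$$X_\gamma=b_{|\gamma|}\,|\gamma|\,r^{-|\gamma|}\omega(\gamma).$$
The $X_\gamma$ are centered, and $|X_\gamma|\le n^{-c}$. By both sides of (9), $v^2:=\sum_\gamma\mathbb EX_\gamma^2=n^{o(1)}$.

Let $X'$ be a sum of independent variables with the same marginal laws as the $X_\gamma$. Its summands are uniformly $o(v)$, so the moments of $X'/v$ converge to standard Gaussian moments.

Fix $M$, and expand $\mathbb EX^M$ and $\mathbb E(X')^M$ over tuples of cycles. In an untangled tuple, any two cycles are equal or disjoint. Such tuples contribute equally to both expansions.

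Tangled tuples contribute at most $n^{-c_0/(3M)+o(1)}$ to $\mathbb EX^M$, by Lemma 5. They contribute to $\mathbb E(X')^M$ only if every cycle present occurs at least twice. By the second bound in (9), that contribution is at most
$$C(1+v^2)^M\sum_{\gamma\cap\gamma'\ne\emptyset}\mathbb EX_\gamma^2\,\mathbb EX_{\gamma'}^2\le n^{-c_0/2+o(1)}.$$
Thus $X/v$ converges in law to a standard Gaussian.

**(Step 2) Repeated cycles.** A term $\omega(\gamma)^m$ in $H_j$ with $m\ge3$ has $(m-2)|\gamma|\ge j/3$. By (10), all such terms contribute $O_{\mathbb P}(n^{-c})$ to the sum in the lemma.

For $m=2$, disjoint cycles are independent. So (10) and Lemma 5 bound the variance of $\sum_{|\gamma|=j/2}\omega(\gamma)^2$ by
$$\bar r^{2j}\big(B(\bar\eta/\bar r)^j+n^{-c_0/6}\big).$$

The sum in the lemma therefore equals $X+d_n+O_{\mathbb P}(n^{-c})$ for a deterministic $d_n$. Both $n^{-c}/v$ and $n^{-a}/v$ tend to zero. The distribution function of $X/v$ converges uniformly to a continuous one, so the claim holds whatever $d_n$ is. ∎

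## Appendix G. Proof of Theorem 8

Write $F(z)=\det(I-z\widehat{\mathcal K}_t)$ and $\bar F(z)=\det(I-z\overline{\mathcal K})$. Their zeros are the reciprocals of the nonzero eigenvalues.

**Part (a).** Apply Lemma 6 on the circle $|z|=1/r'$, and on small circles around the points $1/\theta_i$ inside it. The function $e^{-G}$ is entire and has no zeros. By Rouché's theorem, with probability tending to one, $F$ and $\bar F$ have equally many zeros inside each circle. The nonzero eigenvalues of $\overline{\mathcal K}$ converge to those of $\mathcal K$, which proves (a).

**Part (b).** The operator $\mathcal K$ has finitely many eigenvalues of modulus $r$. By moving $\zeta$ slightly and shrinking $\delta$, we may assume that the closed $\delta$-disc about $\zeta$ misses the spectrum of $\mathcal K$. For small $h$, it then misses the spectrum of $\overline{\mathcal K}$ too.

We test the spectra against a polynomial that peaks at $\zeta$:
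$$P(\theta)=\Big(\frac{\theta(\theta+\zeta)}{2r^2}\Big)^k=\sum_{j=k}^{2k}P_j\theta^j,\qquad\sum_j|P_j|r^j=1,\qquad k=\lceil L\log n\rceil.$$
We have $|\theta+\zeta|^2=2|\theta|^2+2r^2-|\theta-\zeta|^2$. So there are $r_0>r$ and $\vartheta<1$, depending only on $r$ and $\delta$, such that
$$|P(\theta)|\le C\vartheta^k|\theta|\qquad\text{if }|\theta|\le r_0\text{ and }|\theta-\zeta|\ge\delta. \tag{15}$$
First fix $L$ so that $\vartheta^k\le n^{-2}$. Then fix $r'\in(r,r_0)$, not the modulus of an eigenvalue of $\mathcal K$, with $2L\log(r'/r)<c_1/2$. This is possible because $c_1$ does not depend on $\Omega$.

Apply Lemma 6 on a thin annulus around $|z|=1/r'$. By Cauchy's estimate, on that circle,
$$F'/F-\bar F'/\bar F=-G'+O_{\mathbb P}(n^{-c_1}).$$
Here $F'/F=-\sum_\theta\theta/(1-z\theta)$, summed over the eigenvalues of $\widehat{\mathcal K}_t$, and likewise for $\bar F$. For $j\ge1$,
$$\frac1{2\pi i}\oint_{|z|=1/r'}\frac{z^{-j}\,\theta}{1-z\theta}\,dz=\begin{cases}\theta^j,&|\theta|<r',\\0,&|\theta|>r'.\end{cases}$$
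Multiply by $P_j$ and sum over $j\le2k\le k_0$. Since $\sum_j|P_j|(r')^j\le(r'/r)^{2k}=O(n^{c_1/2})$, we obtain
$$\sum_{\substack{\theta\in\operatorname{sp}\widehat{\mathcal K}_t\\|\theta|<r'}}P(\theta)-\sum_{\substack{\theta\in\operatorname{sp}\overline{\mathcal K}\\|\theta|<r'}}P(\theta)=\sum_{j=k}^{2k}P_jH_j+O_{\mathbb P}(n^{-c_1/2}). \tag{16}$$

Both operators have trace norm $O(n)$, which bounds the sum of the moduli of their eigenvalues. On the event that $\widehat{\mathcal K}_t$ has no eigenvalue within $\delta$ of $\zeta$, (15) shows that the left side of (16) is $O(n^{-1})$.

Choose $j_*$ to maximize $|P_j|r^j$. This maximum is at least $1/(k+1)$. Put
$$b_j=\operatorname{Re}\frac{P_jr^j}{P_{j_*}r^{j_*}},$$
so that $\max_j|b_j|=1$. The $H_j$ are real, so on the same event,
$$\Big|\sum_jb_jr^{-j}H_j\Big|\le(k+1)\Big|\sum_jP_jH_j\Big|\le(k+1)\big(O(n^{-1})+O_{\mathbb P}(n^{-c_1/2})\big).$$
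Lemma 7, with any $0<a<\min\{1,c_1/2\}$, shows that this event has probability tending to zero. ∎
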